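# Certifying Influence in Independent Cascade Networks: Lower Bounds on the Number of Scenario-wise Linear Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many optimality cuts are needed to certify a solution of a sampled influence maximization problem with $n$ nodes and $k$ seeds. We allow any valid affine upper bound on the influence in a single scenario, and we solve the master problem to integer optimality. It is known that $k$ submodular cuts per scenario certify the greedy ratio $1-(1-1/k)^k$. We construct independent cascade networks on which certifying a ratio larger by $\varepsilon$ takes $n^{\Omega(\varepsilon^2k/\log(1/\varepsilon))}$ cuts per scenario on average. For every $\eta>0$, we also give a tolerance $\delta>0$, independent of $k$, and networks on which certifying the ratio $1-\delta$ takes $n^{(1-\eta)(k-1)}$ cuts per scenario on average. Both bounds hold for fixed $k\ge2$ and every sample size above a constant, with probability tending to one as $n\to\infty$. Since $kn^{k-1}$ submodular cuts per scenario always suffice to prove optimality, no family of scenario-wise linear cuts has a better worst-case exponent.

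**Keywords:** influence maximization; independent cascade; stochastic programming; submodularity; optimality cuts; lower bounds

## 1. Introduction

A marketer who can target $k$ individuals in a social network wants to choose those whose influence spreads the farthest. The greedy algorithm finds a seed set with at least 63% of the optimal influence. Exact methods offer something more, namely an upper bound that proves how good the seed set is. Decomposition methods build this bound from cuts, each of which describes one random outcome of the diffusion process. It is therefore natural to ask how many cuts are needed to prove more than the greedy guarantee, and how much stronger cuts can reduce that number.

### 1.1 Literature Review

Kempe et al. (2003) formulate influence maximization for the independent cascade and linear threshold models, and show that the influence function is monotone and submodular. By Nemhauser et al. (1978), the greedy algorithm then attains the ratio
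$$\alpha_k:=1-(1-1/k)^k>1-1/e.$$

Wu and Küçükyavuz (2015) treat the sampled problem as a two-stage stochastic program and solve it by delayed constraint generation, using the inequalities of Nemhauser and Wolsey (1981) for each scenario. They prove finite convergence, show that one cut per scenario suffices for $k=1$, and give facet conditions that yield stronger cuts. The authors caution that a textbook implementation may visit on the order of $\binom nk$ solutions, although their experiments need only a few iterations. Other cuts are now available, including Benders cuts from maximal covering formulations (Güney et al., 2021), Lagrangian cuts (see Chen and Luedtke, 2022), and cuts from Hamming disjunctions (Fang et al., 2026).

Three classes of lower bounds are related to our question.

- **Running time.** Feige (1998) shows that it is NP-hard to approximate maximum coverage within $1-1/e+\varepsilon$. Manurangsi (2020) rules out time $n^{o(k)}$ for this task under the Gap Exponential Time Hypothesis. These results do not bound the number of cuts in the same way, because each master problem is itself an integer program.
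- **Value oracles.** Nemhauser and Wolsey (1978) bound the number of function values needed to improve on the greedy ratio. Chakrabarty and Cote (2023) give an oracle lower bound for evaluating the relaxation defined by the submodular inequalities. Such bounds do not restrict a cut generator that reads the whole network.
- **Formulation size.** Kaibel and Weltge (2015) bound the number of inequalities in exact integer formulations without additional variables. This measure is the closest to ours. However, a master problem only has to bound one objective, it may do so approximately, and it has one extra variable for each scenario.

We are not aware of earlier lower bounds of order $n^{\Omega(k)}$ for arbitrary scenario-wise cuts in influence maximization.

### 1.2 Our contributions

We allow any linear cut that is valid for one scenario at the feasible binary points. The cuts may be chosen with full knowledge of the sample, at no computational cost. Table 1 summarizes our bounds for the independent cascade model.

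**Table 1.** Worst-case average number of cuts per scenario, for fixed $k\ge2$, $\varepsilon$ and $\eta$, and large $n$.

| Certified ratio | Sufficient with submodular cuts (classical analysis) | Necessary with arbitrary scenario cuts (this paper) |
|---|---|---|
| $\alpha_k$ | $k$ | — |
| $\alpha_k+\varepsilon\le 1$ | $kn^{\lceil4\varepsilon k\rceil}$ | $n^{\varepsilon^2k/(500\ln(1/\varepsilon))}$ |
| from $1-\delta(\eta)$ to $1$ | $kn^{k-1}$ | $n^{(1-\eta)(k-1)}$ |

The second row (Theorem 4.1) shows that the greedy ratio is exactly the best ratio that can always be certified with a number of cuts per scenario independent of $n$. The third row (Theorem 4.2) shows that the worst-case number of cuts needed to prove optimality is $n^{k-1+o(1)}$ per scenario. Thus the one-cut result for $k=1$ is the first case of a general exponent $k-1$, which cannot be lowered even by using all facets of every scenario.

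The scenarios in both theorems are sampled independently from the cascade model, and no complexity assumption is used. The bounds carry over to dual decomposition with variable branching. We also show that the exponent is at most $\lfloor k/2\rfloor$ for the linear threshold model, so the two models differ for every $k\ge3$.

### 1.3 Outline

Section 2 defines certificates and records the upper bounds. Section 3 introduces a class of networks and a counting method. Section 4 proves the two lower bounds and gives extensions. We conclude in Section 5, and prove a lemma on random sign vectors in Appendix A.

## 2. Delayed Constraint Generation Algorithm of Wu and Küçükyavuz (2015)

In this section, we describe the master problem and the quantity that we bound. Let $G=(V,A)$ be a directed network with $|V|=n>k$. In the *independent cascade model*, a scenario $\omega$ is obtained by making each arc live independently with its given probability. Let $\sigma_\omega(X)$ be the number of nodes reachable from $X\subseteq V$ along live arcs, including the nodes of $X$. For a sample $\Lambda$ of $N$ independent scenarios, let
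$$\sigma(X)=\frac1N\sum_{\omega\in\Lambda}\sigma_\omega(X),\qquad \mathrm{OPT}=\max_{|X|\le k}\sigma(X).$$
We identify $X$ with its characteristic vector $x$.

A *scenario cut* for $\omega$ is an inequality $\theta_\omega\le\ell(x)$, where $\ell$ is affine and $\ell(X)\ge\sigma_\omega(X)$ whenever $|X|\le k$. Its coefficients are arbitrary real numbers. Examples are the trivial cut $\theta_\omega\le n$ and, for $S\subseteq V$, the *submodular cut*
$$\theta_\omega\le\sigma_\omega(S)+\sum_{j\in V\setminus S}\big(\sigma_\omega(S\cup\{j\})-\sigma_\omega(S)\big)x_j.\tag{1}$$
A finite set $\mathcal C$ of scenario cuts defines the master problem
$$\mathrm{UB}(\mathcal C)=\max\Big\{\frac1N\sum_{\omega\in\Lambda}\theta_\omega:\ \sum_{j\in V}x_j\le k,\ x\in\{0,1\}^n,\ (x,\theta)\text{ satisfies }\mathcal C\Big\}.\tag{2}$$
The algorithm of Wu and Küçükyavuz starts from the trivial cuts. At each iteration, it solves (2) and adds at most one cut (1) per scenario.

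We say that $\mathcal C$ *certifies the ratio* $\alpha\in(0,1]$ if $\mathrm{OPT}\ge\alpha\,\mathrm{UB}(\mathcal C)$, and we define
$$\tau(\alpha)=\min\{|\mathcal C|/N:\ \mathcal C\text{ certifies }\alpha\}.$$
The value of an incumbent never exceeds OPT. Hence, whichever scenario cuts replace (1), the algorithm needs at least $\tau(\alpha)-1$ iterations to prove the ratio $\alpha$. The same holds for the single-cut version, because the average of the cuts of an iteration is implied by those cuts.

The upper bounds in Table 1 come from the partial enumeration analysis of Nemhauser and Wolsey (1978), which we restate in terms of cuts.

**Proposition 2.1** (cf. Nemhauser and Wolsey, 1978). *For every sample and every integer $0\le s\le k-1$, there are at most $kn^s$ submodular cuts per scenario that certify the ratio $1-(1-\frac sk)(1-\frac1{k-s})^{k-s}$.*

*Proof.* Take the cuts (1) for all sets of size less than $s$. For every set of size $s$, extend it greedily with respect to $\sigma$, and take the cuts for the resulting sets of sizes $s,\dots,k-1$. This uses at most $n^s$ sets of each size $0,\dots,k-1$.

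Let $X$ solve (2), with value $U$. The cut coefficients are nonnegative, so we may assume that $|X|=k$. Build a chain $\emptyset=S_0\subset\dots\subset S_k$ by $s$ greedy steps inside $X$, followed by unrestricted greedy steps. Averaging the cuts for $S_i$ over the scenarios gives
$$U-\sigma(S_i)\le(k-\min\{i,s\})\big(\sigma(S_{i+1})-\sigma(S_i)\big).$$
Thus $U-\sigma(S_{i+1})\le(1-\frac1{k-\min\{i,s\}})(U-\sigma(S_i))$. Applying this for $i=0,\dots,k-1$ and using $\sigma(S_k)\le\mathrm{OPT}$ completes the proof. ∎

The choices $s=0$ and $s=k-1$ give $\tau(\alpha_k)\le k$ and $\tau(1)\le kn^{k-1}$. For $k\ge2$, the ratio in the proposition is at least $\alpha_k+s/(4k)$, which gives the remaining upper bound.

## 3. A General Network Model and Counting Method

In this section, we describe the structure shared by our two constructions. Throughout, $k\ge2$ and the accuracy parameters are fixed, and $n$ is sufficiently large. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the allowed sample sizes.

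Given an integer $R\ge2$, write $k=r_1+\dots+r_g$ as follows. If $k<2R$, let $g=1$. Otherwise, let $g=\lfloor k/R\rfloor$ and choose each $r_i$ between $R$ and $2R-1$. In both cases,
$$2\le r_i\le2R-1,\qquad\max_i(r_i-1)\le2\min_i(r_i-1),\qquad k-g\ge(1-1/R)(k-1).\tag{3}$$

A *hub network* has $g$ components. Component $i$ contains $r_i$ *classes*, each consisting of $q=\lfloor n/(2k)\rfloor$ *sources*. It also contains some *hubs*, which receive random arcs from its sources. The total number of hubs is $M=\Theta(\ln n)$. Each hub has arcs of probability one to $L-1$ leaves of its own, where $L=\lfloor n/(2M)\rfloor$. All remaining nodes are isolated.

Let $f_\omega(X)$ be the number of hubs reachable from $X$. For $|X|\le k$, we have
$$Lf_\omega(X)\le\sigma_\omega(X)\le Lf_\omega(X)+k.\tag{4}$$
A *transversal of a component* contains one source from each of its classes. A *transversal* $X=Y_1\cup\dots\cup Y_g$ of the network consists of one transversal of each component. There are $q^k$ of these, and each is a feasible seed set.

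First, we bound the optimal value of the sampled problem.

**Lemma 3.1.** *Suppose that there are numbers $\mu_1,\dots,\mu_g$ and $w\ge1$ such that*
$$\mathbb E f_\omega(Y)\le\mu_i+w(|Y|-r_i)\tag{5}$$
*for every $i$ and every set $Y$ of sources of component $i$. If $\gamma>0$ and $\gamma^2MN\ge2k\ln n$, then with high probability $\mathrm{OPT}\le L(\sum_i\mu_i+\gamma M)+k$.*

*Proof.* A seed that is not a source increases $f_\omega$ by at most $1\le w$. Hence $\mathbb Ef_\omega(X)\le\sum_i\mu_i$ whenever $|X|\le k$. For fixed $X$, the quantity $\sum_{\omega\in\Lambda} f_\omega(X)$ is a sum of $MN$ independent indicators. By Hoeffding's inequality, it exceeds its mean by $\gamma MN$ with probability at most $e^{-2\gamma^2MN}\le n^{-4k}$. There are at most $n^{2k}$ feasible seed sets, so the result follows from (4). ∎

Next, we split a cut among the components. For a given scenario, a *majorant* of component $i$ is a function $\ell_i(Y)=\sum_{j\in Y}b(j)$, with real weights $b(j)$, such that $\ell_i(Y)\ge f_\omega(Y)$ for every transversal $Y$ of that component.

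**Lemma 3.2.** *For every scenario cut $\theta_\omega\le\ell(x)$, there are majorants $\ell_1,\dots,\ell_g$ such that $\ell(X)/L=\sum_i\ell_i(Y_i)$ for all transversals $X=Y_1\cup\dots\cup Y_g$.*

*Proof.* On transversals, a constant can be absorbed into the weights of any one class. We can therefore write $\ell(X)/L=\sum_i\ell_i'(Y_i)$, where each $\ell_i'$ is a sum of weights. Let $d_i$ be the minimum of $\ell_i'-f_\omega$ over the transversals of component $i$. Applying validity and (4) to the union of the minimizers gives $\sum_id_i\ge0$. Now let $\ell_i=\ell_i'-d_i+\frac1g\sum_{i'}d_{i'}$. ∎

Finally, we show that it is enough to study one cut at a time.

**Lemma 3.3.** *Suppose that, for each possible scenario, some transversals are designated as regular. Let $B,\kappa>0$, and assume that*

1. *a uniformly random transversal is regular in a random scenario with probability $1-o(1)$, and*
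2. *for every scenario and every cut $\ell$ for it, at most $\kappa q^k$ regular transversals satisfy $\ell(X)<B$.*

*If $t\kappa=o(1)$, then with high probability every set $\mathcal C$ of at most $tN$ scenario cuts has $\mathrm{UB}(\mathcal C)\ge(1-o(1))B$.*

*Proof.* Consider the $Nq^k$ pairs $(\omega,X)$, where $\omega\in\Lambda$ and $X$ is a transversal. By the first assumption and Markov's inequality, with high probability only an $o(1)$ fraction of them are irregular. This event does not depend on $\mathcal C$.

Call a pair *lost* if it is irregular, or if some cut in $\mathcal C$ for $\omega$ has $\ell(X)<B$. The fraction of lost pairs is at most $o(1)+t\kappa=o(1)$. Hence some $X$ is lost in only $o(N)$ scenarios. Set $\theta_\omega=0$ in those scenarios and $\theta_\omega=B$ in the others. This solution is feasible for (2), because every cut is nonnegative at $X$. ∎

## 4. Lower Bounds for the Independent Cascade Model

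In this section, we apply the method to two choices of hubs and arc probabilities.

### 4.1 Improving on the Greedy Guarantee

We begin by showing that a separable upper bound on coverage is rarely much smaller than the size of the whole ground set. The induction follows the tensorization argument of Maurey (1991). For binary vectors, $|y|$ denotes the number of ones and $\vee$ denotes the coordinatewise maximum.

**Lemma 4.1.** *Let $b_1,\dots,b_r:\{0,1\}^m\to\mathbb R$ satisfy $\sum_cb_c(y_c)\ge|y_1\vee\dots\vee y_r|$ for all $y_1,\dots,y_r$. If all coordinates of all $y_c$ are independent and equal to one with probability $1/r$, then for every $\lambda>0$,*
$$\prod_{c=1}^r\mathbb E\,e^{-\lambda b_c(y_c)}\le e^{-(\lambda-\lambda^2/2)m}.$$

*Proof.* First, let $m=1$ and $\beta=\sum_cb_c(0)\ge0$. If $\beta\ge1$, then $\sum_cb_c(y_c)\ge1$ always, and the product is at most $e^{-\lambda}$. Otherwise, the hypothesis gives $b_c(1)-b_c(0)\ge1-\beta$ for each $c$. The product is then at most
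$$e^{-\lambda\beta}\Big(1+\frac{e^{-\lambda(1-\beta)}-1}{r}\Big)^r\le\exp\big(-\lambda\beta+e^{-\lambda(1-\beta)}-1\big)\le e^{-\lambda+\lambda^2/2},$$
where we use $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

For $m>1$ and $y'\in\{0,1\}^{m-1}$, define $b_c'(y')=-\lambda^{-1}\ln\mathbb E\,e^{-\lambda b_c(y',z)}$, where $z$ is the random last coordinate. Fix $y_1',\dots,y_r'$, subtract $|y_1'\vee\dots\vee y_r'|$ from $b_1$, and apply the case $m=1$ to the last coordinate. This gives
$$\sum_cb_c'(y_c')\ge|y_1'\vee\dots\vee y_r'|+1-\lambda/2.$$
The result follows from the induction hypothesis applied to $b_1'-(1-\lambda/2),b_2',\dots,b_r'$. ∎

**Theorem 4.1.** *Fix $k\ge2$ and $0<\varepsilon\le1-\alpha_k$, and let $c_\varepsilon=\varepsilon^2/(500\ln(1/\varepsilon))$. There are independent cascade networks on $n$ nodes such that, for every sample size $N\ge1/c_\varepsilon$, with high probability*
$$\tau(\alpha_k+\varepsilon)>n^{c_\varepsilon k}.$$

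*Proof.* *Construction.* Let $R=\lceil2/\varepsilon\rceil$ and $h=\lfloor\ln q/(4\ln(4R))\rfloor$. Component $i$ has $r_ih$ hubs, with an arc of probability $1/r_i$ from each of its sources to each of its hubs. Thus $M=kh$. Because $\varepsilon<1/e$, we have $\ln(4R)\le3.3\ln(1/\varepsilon)$. Hence $h\ge\ln n/(14\ln(1/\varepsilon))$ for large $n$, and
$$\varepsilon^2M/32\ge1.1\,c_\varepsilon k\ln n.\tag{6}$$

*The optimal value.* In a component with $r$ classes, the $j$th selected source adds $h(1-1/r)^{j-1}$ hubs in expectation. This is at least $h/e$ for $j\le r$ and at most $h/e$ for $j>r$. Therefore (5) holds with $w=h/e$ and $\mu_i=\alpha_{r_i}r_ih$.

If $g=1$, then $\alpha_{r_1}=\alpha_k$. Otherwise, $r_i\ge R$, and so $\alpha_{r_i}\le1-(1-1/r_i)/e\le\alpha_k+\varepsilon/4$. By (6), Lemma 3.1 applies with $\gamma=\varepsilon/4$. With high probability,
$$\mathrm{OPT}\le(\alpha_k+\varepsilon/2+o(1))LM.\tag{7}$$

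*Regular transversals.* In a component with $r$ classes, the *type* of a source is the vector $y\in\{0,1\}^{rh}$ that records its live arcs. Call a type *light* if $|y|\le2h$. A light type has probability
$$p(y)\ge r^{-2h}(1-1/r)^{rh}\ge(2r)^{-2h}\ge q^{-1/2}.$$
In particular, each class has at most $\sqrt q$ possible light types.

Call a scenario *good* if, in each class, every light type $y$ occurs at least once and at most $2qp(y)$ times. By the Chernoff bound, a scenario fails to be good with probability at most $2k\sqrt q\,e^{-\sqrt q/3}$. A given source fails to be light with probability at most $e^{-h/3}$. Call a transversal *regular* if the scenario is good and all $k$ of its sources are light. The first assumption of Lemma 3.3 then holds.

*The effect of one cut.* Fix a good scenario and a cut $\ell$, and let $b(j)$ be the weights of the majorants given by Lemma 3.2. For a class $c$ and a light type $y$, let $b_c(y)$ be the smallest weight of a source of type $y$ in that class. For the other types, let $b_c(y)$ be a sufficiently large constant. In each component, these functions satisfy the hypothesis of Lemma 4.1. Since the scenario is good,
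$$\frac1q\sum_{j\text{ light, in class }c}e^{-\lambda b(j)}\le2\sum_yp(y)e^{-\lambda b_c(y)}.$$
Multiplying over all $k$ classes and applying Lemma 4.1 to each component, we obtain
$$q^{-k}\sum_{X\text{ regular}}e^{-\lambda\ell(X)/L}\le2^ke^{-(\lambda-\lambda^2/2)M}.$$
Let $\lambda=\varepsilon/4$ and $B=(1-\lambda)LM$. Each regular $X$ with $\ell(X)<B$ contributes at least $e^{-(\lambda-\lambda^2)M}$ to the sum. Hence the second assumption of Lemma 3.3 holds with
$$\kappa=2^ke^{-\lambda^2M/2}\le2^kn^{-1.1c_\varepsilon k}.$$

Apply that lemma with $t=n^{c_\varepsilon k}$. With high probability, every $\mathcal C$ with $|\mathcal C|\le tN$ satisfies
$$(\alpha_k+\varepsilon)\mathrm{UB}(\mathcal C)\ge(\alpha_k+3\varepsilon/4-o(1))LM>\mathrm{OPT},$$
where we use $\alpha_k+\varepsilon\le1$ and (7). ∎

### 4.2 Certifying Near-Optimality

To obtain the full exponent, we show that one cut can be nearly tight at very few typical transversals. If it were nearly tight at many, then we could exchange sources among them so as to increase their total influence. Such an exchange leaves the total value of the cut unchanged, which contradicts validity.

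The next lemma, proved in Appendix A, supplies the exchanges. Given $\rho>0$, we call $a,u\in\{-1,1\}^d$ *opposed* if $\langle a,u\rangle\le-\rho d/5$.

**Lemma 4.2.** *Let $0<\rho\le1/2$, and let $d\ge21/\rho^2$ and $s\ge de^{2\rho^2d}$ be integers. If $a_1,\dots,a_s,u_1,\dots,u_s$ are independent and uniform in $\{-1,1\}^d$, then the probability that no $a_j$ is opposed to any $u_l$ is at most $(3e^{-\rho d/80})^s$.*

Fix $R\ge6$, and let
$$\rho=\frac1{4000R^4},\qquad m=\Big\lceil\frac{160R\ln q}{\rho}\Big\rceil,\qquad s=\big\lceil q^{1/(5R^2)}\big\rceil.$$
For each pair of classes in the same component, create a *block* of $m$ hubs. Every source in these two classes has an arc of probability $1/2$ to every hub of the block. Then
$$mk/2\le M=m\sum_i\binom{r_i}2\le2R^2mg.\tag{8}$$

In each of its blocks, a source has a *sign vector* in $\{-1,1\}^m$, where $1$ marks a live arc. Two sources with sign vectors $a$ and $u$ reach
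$$\frac{3m}4+\frac14\sum_{v=1}^m(a_v+u_v)-\frac14\langle a,u\rangle\tag{9}$$
hubs of the block. We call a transversal of a component *balanced* if, in every block of the component, $|\langle a,u\rangle|\le m^{2/3}$ and (9) is at least $3m/4-m^{2/3}$. By Chebyshev's inequality, a fixed transversal is balanced with probability $1-o(1)$.

**Proposition 4.1.** *With probability $1-o(1)$, a random scenario has the following property. For every component $i$ and every majorant $\ell_i$, at most $q^{1+1/R}$ balanced transversals $Y$ of the component satisfy*
$$\ell_i(Y)-f_\omega(Y)\le\rho m/25.\tag{10}$$

*Proof.* *A property of the scenario.* Let $P$ be a set of at least two classes of one component, let $c\in P$, and let $d=(|P|-1)m$. For a source $j$ in class $c$, let $a(j)\in\{-1,1\}^d$ list its sign vectors in the blocks $\{c,c'\}$, $c'\in P\setminus\{c\}$. For a set $W$ with one source from each class of $P\setminus\{c\}$, let $u(W)$ list the sign vectors of its members in the same blocks.

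For any $s$ distinct sources $j$ and any $s$ pairwise disjoint sets $W$, these $2s$ vectors are independent and uniform. Moreover, $m\le d\le2Rm$, so
$$2\rho^2d\le0.16R^{-2}\ln q+1\qquad\text{and}\qquad e^{-\rho d/80}\le q^{-2R}.$$
Hence Lemma 4.2 applies for large $n$, and the probability that no $a(j)$ is opposed to any $u(W)$ is at most $(3q^{-2R})^s$. There are $O(q^{(2R-1)s})$ choices of $P$, $c$, the sources and the sets. Thus, with probability $1-o(1)$, every such choice contains an opposed pair. Fix a scenario for which this is true.

*Finding a sunflower.* Suppose, for contradiction, that more than $q^{1+1/R}$ balanced transversals satisfy (10), and write $r=r_i$. Number the sources in each class from $1$ to $q$. As in Graham and Sloane (1980), group the transversals by the sum of their numbers modulo $q$. Some group has more than $q^{1/R}$ members, and any two of them differ in at least two classes.

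The sunflower lemma of Erdős and Rado (1960) states that among more than $r!(z-1)^r$ distinct sets of size $r$, there are $z$ whose pairwise intersections are all equal. Since $r!s^{2r}=O(q^{4/(5R)})$, our group contains such a family $Y^1,\dots,Y^{s^2}$. Let $P$ be the set of classes that do not meet its common intersection. Then $|P|\ge2$, and in each class of $P$ the members of the family use distinct sources.

*Exchanging sources.* Choose $c\in P$. Let $a_l$ and $u_l$ be the vectors defined above for the parts of $Y^l$ in $c$ and in $P\setminus\{c\}$, respectively. Take a maximal matching of opposed pairs between the $a_l$ and the $u_l$. By the property of the scenario, it leaves fewer than $s$ vectors unmatched on each side. Extend it to a permutation $\varphi$, so that $a_{\varphi(l)}$ is opposed to $u_l$ for at least $s^2-s$ indices $l$.

Obtain $\widetilde Y^l$ from $Y^l$ by replacing its source in class $c$ with that of $Y^{\varphi(l)}$. Every source is used as often as before. Therefore,
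$$\sum_lf_\omega(\widetilde Y^l)\le\sum_l\ell_i(\widetilde Y^l)=\sum_l\ell_i(Y^l)\le\sum_lf_\omega(Y^l)+s^2\rho m/25.\tag{11}$$

Now sum (9) over the family. The linear terms do not change, and neither do the blocks that do not involve $c$. A block $\{c,c'\}$ with $c'\notin P$ also keeps its total, because all members share their source in $c'$. It follows that
$$\begin{aligned}\frac1{s^2}\sum_l\big(f_\omega(\widetilde Y^l)-f_\omega(Y^l)\big)&=\frac1{4s^2}\sum_l\big(\langle a_l,u_l\rangle-\langle a_{\varphi(l)},u_l\rangle\big)\\&\ge\frac14\Big(-2Rm^{2/3}+\Big(1-\frac1s\Big)\frac{\rho d}5-\frac ds\Big).\end{aligned}$$
The last expression is $(1-o(1))\rho d/20$, which exceeds $\rho m/25$. This contradicts (11). ∎

Combining the components gives a tolerance that does not depend on $k$.

**Theorem 4.2.** *Let $0<\eta<1$ and $\delta=1/(800000\lceil5/\eta\rceil^7)$. For every fixed $k\ge2$, there are independent cascade networks on $n$ nodes such that, for every sample size $N\ge\delta^{-2}$, with high probability*
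$$\tau(1-\delta)>n^{(1-\eta)(k-1)}.$$

*Proof.* Use the network above with $R=\lceil5/\eta\rceil$, and note that $\delta=\rho/(200R^3)$.

*The optimal value.* If $z$ selected sources have arcs to a block, then they reach $m(1-2^{-z})$ of its hubs in expectation. For every $\beta\in[1/8,1/4]$ and every integer $z\ge0$,
$$1-2^{-z}\le3/4+\beta(z-2).$$
Let $r_0=\min_ir_i$. In component $i$, use $\beta=(r_0-1)/(4(r_i-1))$, which is in the required range by (3). For a set $Y$ of sources of this component, the terms $z-2$ sum over the blocks to $(r_i-1)(|Y|-r_i)$. Thus (5) holds with $\mu_i=\frac34m\binom{r_i}2$ and $w=m(r_0-1)/4$. By (8), Lemma 3.1 applies with $\gamma=\delta$. With high probability,
$$\mathrm{OPT}\le(3/4+\delta+o(1))LM.\tag{12}$$

*The effect of one cut.* Call $X=Y_1\cup\dots\cup Y_g$ *regular* if the scenario has the property in Proposition 4.1 and every $Y_i$ is balanced. The first assumption of Lemma 3.3 holds.

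Let $B=(3/4+3\delta)LM$, and split a cut $\ell$ as in Lemma 3.2. A regular $X$ has $f_\omega(X)\ge(3/4-m^{-1/3})M$. If also $\ell(X)<B$, then by (8),
$$\sum_i\big(\ell_i(Y_i)-f_\omega(Y_i)\big)<4\delta M\le\frac gR\cdot\frac{\rho m}{25}.$$
All terms of this sum are nonnegative. Hence the set $J$ of components in which (10) fails has $|J|<g/R$. By (3),
$$\sum_{i\notin J}(r_i-1)\ge(1-2/R)(k-g)\ge(1-3/R)(k-1).$$
For fixed $J$, Proposition 4.1 bounds the fraction of such transversals by
$$\prod_{i\notin J}q^{1+1/R-r_i}\le q^{-(1-1/R)\sum_{i\notin J}(r_i-1)}\le q^{-(1-4/R)(k-1)}.$$
Thus the second assumption of Lemma 3.3 holds with $\kappa=2^gq^{-(1-4/R)(k-1)}$.

Let $t=n^{(1-\eta)(k-1)}$. Since $4/R<\eta$, we have $t\kappa=o(1)$. With high probability, every $\mathcal C$ with $|\mathcal C|\le tN$ satisfies
$$(1-\delta)\mathrm{UB}(\mathcal C)\ge(3/4+9\delta/4-3\delta^2-o(1))LM,$$
which exceeds OPT by (12). ∎

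Because $\tau(1)\ge\tau(1-\delta)$ and $\eta$ is arbitrary, Theorem 4.2 and Proposition 2.1 give the following.

**Corollary 4.1.** *For fixed $k\ge2$, the supremum of $\tau(1)$ over sampled independent cascade instances on $n$ nodes is $n^{k-1+o(1)}$. This holds both when all scenario cuts are allowed and when only submodular cuts are allowed.*

### 4.3 Extensions

In this section, we consider other decomposition methods and the linear threshold model.

#### 4.3.1 Branching and dual decomposition

Consider a tree that branches on the variables $x_j$. In dual decomposition (Carøe and Schultz, 1999), each nonempty leaf has multipliers $v_\omega\in\mathbb R^n$ with $\sum_\omega v_\omega=0$. Its bound is $\frac1N\sum_\omega d_\omega$, where $d_\omega$ is the maximum of $\sigma_\omega(x)-v_\omega^\top x$ over the feasible seed sets at that leaf.

**Proposition 4.2.** *If all leaf bounds are at most $\mathrm{OPT}/\alpha$, then the tree has at least $\tau(\alpha)$ leaves.*

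*Proof.* The inequality $\theta_\omega\le d_\omega+v_\omega^\top x$ is valid at its leaf. The number of branching decisions of that leaf violated by a binary vector $x$ is an affine function of $x$. Adding a large multiple of this function gives a scenario cut that is unchanged on the leaf.

Let $\mathcal C$ consist of these cuts, one for each nonempty leaf and each scenario. Every feasible $x$ belongs to a leaf, and averaging the cuts of that leaf bounds the objective at $x$ by $\mathrm{OPT}/\alpha$. Hence $\mathcal C$ certifies $\alpha$. ∎

Both theorems therefore bound the size of dual decomposition trees. The same lifting shows that locally valid scenario cuts in a tree with variable branching give no smaller certificates than globally valid ones.

#### 4.3.2 Linear threshold model

In a live-arc graph of the linear threshold model, every node has at most one incoming arc (Kempe et al., 2003). This restriction lowers the exponent.

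**Proposition 4.3.** *For every linear threshold sample, the cuts (1) with $|S|\le\lfloor k/2\rfloor$ certify the ratio one.*

*Proof.* Fix $\omega$ and $X$ with $|X|\le k$. If two nodes reach a common node, then both lie on the unique backward walk from it, so one of them reaches the other. Hence the sets reachable from individual seeds are nested or disjoint.

For each maximal such set that contains at least two seeds, put into $S$ one seed that reaches the whole set. Then $|S|\le\lfloor k/2\rfloor$. At $X$, the right-hand side of (1) counts each maximal set exactly once, and so it equals $\sigma_\omega(X)$. Thus the master problem evaluates every feasible seed set exactly. ∎

## 5. Conclusion

In this paper, we bound what stronger scenario-wise cuts can achieve for independent cascade influence maximization. For fixed $k$, the greedy ratio is the exact limit of certificates whose size per scenario is independent of the network size. For proving optimality, suitably chosen submodular cuts already attain the best worst-case exponent, $k-1$.

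The results are asymptotic and concern constructed networks, so they are consistent with the fast convergence observed on real data. They do not cover extended formulations, constraints that discard feasible seed sets, or inequalities that are valid only for several scenarios jointly. Some restriction of the last kind is unavoidable, because the single inequality $\sum_\omega\theta_\omega\le N\cdot\mathrm{OPT}$ certifies optimality. For the ratio $\alpha_k+\varepsilon$, our lower bound on the exponent is of order $\varepsilon^2k/\log(1/\varepsilon)$, while the upper bound is $\lceil4\varepsilon k\rceil$. The correct dependence on $\varepsilon$ remains open.

## Appendix A. Opposed Pairs Among Random Sign Vectors

In this appendix, we prove Lemma 4.2. The first step is a large-deviation counterpart of the anti-concentration results for inner products due to Chakrabarti and Regev (2012). The second step is an exposure argument in the manner of Kleitman and Winston (1982).

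Let $\nu$ be the uniform measure on $\{-1,1\}^d$, and let $Z_\rho(a,u)=\prod_{v=1}^d(1+\rho a_vu_v)$. For $0\le\rho<1$ and $S,T\subseteq\{-1,1\}^d$ with $Q=\nu(S)\nu(T)$, we have
$$Q^{1/(1-\rho)}\le4^{-d}\sum_{a\in S,\,u\in T}Z_\rho(a,u)\le Q^{1/(1+\rho)}.\tag{13}$$
The upper bound is the two-function form of Bonami's hypercontractive inequality, applied to indicators (see O'Donnell, 2014, Chapter 10). The lower bound is the corresponding form of Borell's reverse inequality (see Mossel et al., 2006).

*Proof of Lemma 4.2.* Let $\beta=e^{-\rho d/40}$ and $p=e^{-2\rho^2d}$.

*Large sets.* We claim that if $\nu(S),\nu(T)\ge\beta$, then at least a fraction $p$ of the pairs in $S\times T$ are opposed. Let $(a,u)$ be uniform on $S\times T$, and note that $Q\ge e^{-\rho d/20}$. We have $Z_\rho^2=(1+\rho^2)^dZ_{\rho'}$, where $\rho'=2\rho/(1+\rho^2)$. Therefore (13) gives
$$\mathbb EZ_\rho\ge Q^{2\rho}\ge e^{-0.1\rho^2d},\qquad\mathbb EZ_\rho^2\le e^{\rho^2d}Q^{-2\rho}\le e^{1.1\rho^2d}.$$
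By the Paley–Zygmund inequality, $Z_\rho\ge\frac12\mathbb EZ_\rho$ with probability at least $\frac14e^{-1.3\rho^2d}\ge p$. Since $\ln(1+z)\le z-z^2/3$ for $|z|\le1/2$, on this event
$$\rho\langle a,u\rangle-\rho^2d/3\ge\ln Z_\rho\ge-\rho^2d/10-\ln2.$$
Because $\rho^2d\ge21$, this implies $\langle a,u\rangle\ge\rho d/5$. Replacing $T$ by $-T$ proves the claim.

*Random vectors.* Reveal $u_1,\dots,u_s$ in order. Let $S_l$ be the set of all vectors opposed to none of $u_1,\dots,u_l$, so that $S_0$ is the whole cube. Call step $l$ *idle* if $\nu(S_{l-1})\ge\beta$ and $u_l$ is opposed to less than a fraction $p$ of $S_{l-1}$. By the claim, each step is idle with conditional probability less than $\beta$.

If $\nu(S_s)\ge\beta$, then each step that is not idle multiplies the measure by at most $1-p$. There are then at most $p^{-1}\ln(1/\beta)\le s/2$ such steps, so at least $s/2$ steps are idle. This has probability at most $2^s\beta^{s/2}$.

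If $\nu(S_s)<\beta$, then all of $a_1,\dots,a_s$ lie in $S_s$ with conditional probability at most $\beta^s$. The probability that there is no opposed pair is therefore at most $2^s\beta^{s/2}+\beta^s\le(3\sqrt\beta)^s$. ∎
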